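# Nash equilibrium seeking in monotone and hypomonotone games under bounded adversarial asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking by agents who share no clock. An adversary chooses who updates when, subject only to everyone updating at least once in every $B$ ticks. An updating agent sees only its own partial gradient. The Heavy Anchor rule of Gadjov and Pavel can then diverge, already for $B=2$. We propose a time-invariant rule, "Anchor Chain", tuned to $B$ and to the constants of the game class.

With infinitely many anchors, it approaches the equilibrium set of every monotone Lipschitz game that has an equilibrium, with last-iterate residual $O(t^{-c/\log^2B})$. With finitely many anchors, it converges exponentially in Lipschitz games that are $\mu$-hypomonotone and $R$-inverse Lipschitz with $\mu R<1$. Both results extend, with a slowdown, to delayed and consensus-based estimates.

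We also prove a matching lower bound for smooth, time-invariant, finite-order rules that are shared by all agents and whose guarantee is independent of their number. For large $B$ and strongly monotone games of condition number $\kappa\ge\log B$, the best time constant of such a rule is $\kappa^{\Theta(\log^2B)}$.

## I. Introduction

Distributed Nash equilibrium (NE) seeking is meant for agents who have no coordinator. Gadjov and Pavel [1] showed that such agents can do without strict monotonicity. In their Heavy Anchor dynamics, each agent is pulled toward a moving average of its own actions. This gives exact convergence in monotone games, and in a class of hypomonotone games with an inverse Lipschitz pseudo-gradient.

One form of coordination remains: all agents learn on the same clock. The passivity argument adds the agents' inequalities with fixed weights. If the agents' relative speeds change, the weights change too, and monotonicity no longer controls the sum. We ask whether monotone games can still be solved efficiently when these speeds are chosen by an adversary.

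The classical theory of asynchronous iterations needs a contraction in a weighted maximum norm, or a potential function [2], [3]. For games, the first requirement becomes a dominance condition on the Jacobian [4]. The closest work is by Wang, Yi, Zavlanos and Johansson [5]. They consider the schedules used here, prove convergence of gradient play under a quasidominance condition, and show that it can fail otherwise.

Results for monotone problems restrict the schedule or add coordination. They use random activations [6], equal update frequencies [7], delayed feedback on a common clock [8], or a global projection step [9]. Agents who exchange counters can run a synchronizer [10]. Agents who cannot do so may imitate a synchronous method by taking steps inversely proportional to their own update counts, as in [11]. However, $t$ ticks then amount to only $O(\log t)$ synchronous steps. With a common clock the residual can decay as $O(1/t)$ [12].

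*Contributions.* We give a rule that needs no counters, no messages and no dominance condition. Agents must know $B$, the Lipschitz constant, and $\mu,R$ where these are used.

1. In Lipschitz games that are $\mu$-hypomonotone and $R$-inverse Lipschitz with $\mu R<1$, the rule converges exponentially under every admissible schedule (Theorem 1). This is the full hypomonotone range of [1].
2. In monotone Lipschitz games with a NE, its residual decays polynomially, with an exponent that depends only on $B$ (Theorem 2). To our knowledge, no polynomial bound was known in this model.
3. Both results extend to partial information (Theorem 3).
4. The factor $\log^2B$ in the exponent is necessary for smooth stationary rules with guarantees independent of the number of agents (Theorem 4).

The main idea is that the quadratic variation of a signal cannot be increased by a change of clock. Up to logarithmic factors, it is comparable to a Hilbert norm in which Euclidean contractions remain contractions.

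Several ingredients come from earlier work. The resolvent change of coordinates is from [1]. Anchors with geometric weights appear in recursive regularization [13], [14]. Lemma 1 is a discrete form of a classical embedding of variation spaces [15]. Norms built from squared increments are in the spirit of Zames and Falb [16], and a related logarithm occurs for Gauss–Seidel iterations [17]. The lower bound uses sums over time shifts [18] and operator interpolation [19]. Lower bounds for stationary rules on a common clock are given in [20].

Section II collects background, and Section III states the problem and the algorithm. Section IV proves the key estimate. Sections V and VI treat perfect and partial information, and Section VII proves the lower bound.

*Notations.* $\|\cdot\|$ is the Euclidean norm, and $\|v\|_2^2=\sum_t\|v(t)\|^2$ over the time range in use. We write $\Delta_hv(t)=v(t)-v(t-h)$ and $\Delta=\Delta_1$. The projection onto $\Omega$ is $\Pi_\Omega$, and $N_\Omega$ is its normal cone. The constants $C,c>0$, and those in $O(\cdot)$ within proofs, are absolute.

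## II. Background

### A. Monotone Operators

Let $T$ be a set-valued operator. It is $\mu$-hypomonotone if $\langle v-v',x-x'\rangle\ge-\mu\|x-x'\|^2$ for all $v\in Tx$ and $v'\in Tx'$, and monotone if $\mu=0$. It is $R$-inverse Lipschitz if $\|x-x'\|\le R\|v-v'\|$ for all such pairs. A $(1/R)$-strongly monotone operator is $R$-inverse Lipschitz.

We use two standard facts [21].

- If $F$ is monotone and continuous on a nonempty closed convex set $\Omega$, then $F+N_\Omega$ has everywhere defined, nonexpansive resolvents.
- A map on a subset of a Euclidean space that satisfies $\langle Fx-Fx',x-x'\rangle\ge\|Fx-Fx'\|^2$ is called 1-cocoercive. It has a 1-cocoercive extension to the whole space, by Kirszbraun's theorem applied to $\mathrm{Id}-2F$.

### B. Quadratic Variation

Consider sequences defined on the integers up to a finite horizon and equal to zero for all sufficiently negative times. Their quadratic variation is the seminorm
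$$V(v)=\sup_{s_0<\dots<s_j}\Big(\sum_{i=1}^j\|v(s_i)-v(s_{i-1})\|^2\Big)^{1/2}.$$
Let $B\ge2$ and $1/\alpha\ge1$ be integers. Put
$$\ell=\lceil\log_2B\rceil+2,\qquad H=2^{\ell-2}/\alpha,\qquad \mathcal H=\{1/\alpha,\,2/\alpha,\,4/\alpha,\dots,H/2\}.$$
Then $B\le\alpha H<2B$ and $3\le\ell\le2B$. Define a Hilbert norm with $\ell$ terms,
$$\|v\|_*^2=\frac{\|\Delta v\|_2^2}{\alpha}+\sum_{h\in\mathcal H}\frac{\|\Delta_hv\|_2^2}{h}+\frac{\|v\|_2^2}{H}.\tag{1}$$
Since $\|\Delta_hv\|_2\le h\|\Delta v\|_2$, the terms other than the last sum to at most $H\|\Delta v\|_2^2$.

**Lemma 1.** For every such sequence $v$,

(i) $\sum_t\max_{t-h\le s\le t}\|v(t)-v(s)\|^2\le hV(v)^2$ for all integers $h\ge1$;

(ii) $V(v)^2\le5\ell\|v\|_*^2$.

*Proof.* See the Appendix.

### C. Positive Real Functions

Let $1+\sum_{j\ge1}h_j\zeta^{-j}$ have real coefficients and positive real part on $|\zeta|>1$. By Herglotz's theorem [22], $h_j=2\int\cos(j\omega)\,d\nu(\omega)$ for a probability measure $\nu$. In particular, $|h_j|\le2$.

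## III. Problem Setup

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i$, let $F=\mathrm{col}(\nabla_{x_i}J_i)$ be the pseudo-gradient, and let $T=F+N_\Omega$.

**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. Each $J_i$ is convex and differentiable in $x_i$, and $F$ is $L$-Lipschitz on $\Omega$.

The NE are then the zeros of $T$. They are also the zeros of the residual
$$\mathrm{res}(x)=L\|x-\Pi_\Omega(x-F(x)/L)\|.$$
The residual is $3L$-Lipschitz, is at most $\mathrm{dist}(0,Tx)$, and equals $\|F(x)\|$ without constraints. We consider two alternative regimes.

**Assumption 2.** $F$ is monotone and a NE exists.

**Assumption 3.** $F$ is $\mu$-hypomonotone, $T$ is $R$-inverse Lipschitz, and $\mu R<1$.

Time runs in ticks $t=0,1,\dots$, which the agents cannot observe. At each tick some agents are active. An active agent receives $g_i=\nabla_{x_i}J_i(x(t))$ and updates its state. The others keep their states. Let $U(t)$ be the coordinate projection onto the active agents.

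**Assumption 4.** Every agent is active at least once in any $B$ consecutive ticks.

The schedule is otherwise arbitrary and may depend on the game and the trajectory.

**Example 1.** In discretized Heavy Anchor, an active agent performs
$$x_i^+=x_i-sg_i-s\beta(x_i-r_i),\qquad r_i^+=r_i+s\alpha(x_i-r_i).$$
Fix positive parameters with $s(\alpha+\beta)<2$, and take the zero-sum game $F(x)=\epsilon(x_2,-x_1)$. The variable $x-r$ is stable and driven by an input of order $\epsilon$. The variable $w=(\alpha x+\beta r)/(\alpha+\beta)$ takes pure gradient steps. As $\epsilon\to0$, it follows
$$\dot w_1=-f_1w_2,\qquad \dot w_2=f_2w_1$$
in rescaled time, where $f_i$ is agent $i$'s update frequency.

A quarter turn with $f=(1,\frac12)$ takes $(0,1)$ to $(-\sqrt2,0)$. A quarter turn with $f=(\frac12,1)$ takes this point to $(0,-2)$. Repeating the two phases gives a periodic schedule with $B=2$, whose period map has an eigenvalue tending to $-2$. Heavy Anchor is therefore unstable for small $\epsilon$.

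### A. Proposed Algorithm

Agent $i$ keeps anchors $r_{i,1},\dots,r_{i,m}$. When active, it performs the simultaneous updates
$$\begin{aligned}x_i^+&=x_i+\alpha_0\Big(\Pi_{\Omega_i}\Big(\sum_{k=1}^m\beta_kr_{i,k}-\gamma g_i\Big)-x_i\Big),\\ r_{i,k}^+&=r_{i,k}+\alpha_k(x_i-r_{i,k}),\end{aligned}\tag{AC}$$
starting from $x(0)\in\Omega$. We call this rule Anchor Chain.

Put $\Lambda=1$ under Assumption 2, and $\Lambda=\frac{1+\mu R}{1-\mu R}$ under Assumption 3. Set
$$q=\frac1{6\ell},\quad \gamma=\frac qL,\quad p=\frac q\Lambda,\quad G=400\Lambda B^2,\quad S=\lceil400G^2\rceil,\quad \alpha_k=\alpha_0S^{-k}.$$
The weights are $\beta_k=p(1-p)^{k-1}$ for $k<m$ and $\beta_m=(1-p)^{m-1}$, so they sum to one. We allow $m=\infty$. The number $1/\alpha_0$ is a positive integer, and $\alpha_0=1$ suffices under perfect information.

### B. Connections to Other Dynamics/Algorithms

Without constraints, the action update is
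$$x_i^+=x_i-\alpha_0\gamma g_i-\alpha_0\sum_k\beta_k(x_i-r_{i,k}).$$
For $m=1$ this is discretized Heavy Anchor. For larger $m$, its high-pass filter is replaced by a bank of filters that become slower and weaker geometrically. The rule is a higher-order uncoupled dynamics, like those of [23].

## IV. Contractions under Adversarial Clocks

We first study a single anchor. Extend the schedule to negative times by making all agents active. For an input $u$, let $v=\mathcal Au$ be the solution, starting from rest, of
$$v(t+1)=v(t)+\alpha U(t)(u(t)-v(t)).$$

**Lemma 2.** Under Assumption 4, $\|\mathcal Au\|_*\le3\ell\|u\|_*$.

*Proof.* The squared norm is additive over agents, so consider one agent. Let $s_j(t)$ be its $j$th most recent active tick strictly before $t$. Then
$$\mathcal Au(t)=\sum_{j\ge1}\pi_j\,u(s_j(t)),\qquad \pi_j=\alpha(1-\alpha)^{j-1},$$
where $\sum\pi_j=1$ and $\sum j\pi_j=1/\alpha$.

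Each $s_j$ is nondecreasing, so $V(\mathcal Au)\le V(u)$. By Lemma 1(i), each of the $\ell-2$ middle terms of $\|\mathcal Au\|_*^2$ is at most $V(u)^2$.

Since $t-s_j(t)\le jB$, Jensen's inequality and Lemma 1(i) give
$$\|\mathcal Au-u\|_2^2\le(B/\alpha)V(u)^2\le HV(u)^2.$$
The last term is therefore at most $2V(u)^2+2\|u\|_*^2$.

Splitting the active ticks into $j$ interlaced sequences gives $\sum_{t\text{ active}}\|u(t)-u(s_j(t))\|^2\le jV(u)^2$. Hence the first term is at most
$$\alpha\sum_{t\text{ active}}\|u(t)-\mathcal Au(t)\|^2\le V(u)^2.$$
Adding these bounds and using Lemma 1(ii),
$$\|\mathcal Au\|_*^2\le\big(5\ell(\ell+1)+2\big)\|u\|_*^2\le9\ell^2\|u\|_*^2.\qquad\blacksquare$$

It follows that a Euclidean contraction with factor $q$ survives every admissible schedule. We need this fact with disturbances and a moving parameter.

**Lemma 3.** Let $\Psi(r,c)$ be $q$-Lipschitz in $r$ on a convex set, and $\Lambda$-Lipschitz in $c$. Suppose that $r(t)$ and $y(t)=\Psi(y(t),c(t))$ lie in this set, and that
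$$r(t+1)=r(t)+\alpha U(t)\big(\Psi(r(t),c(t))+d(t)-r(t)\big).\tag{2}$$
Under Assumption 4, on every finite interval starting at $0$, the error $e=r-y$ satisfies
$$\sqrt\alpha\|e\|_2+\max_t\|e(t)\|\le G\Big(\|e(0)\|+\sqrt\alpha\|d\|_2+\frac{\|\Delta c\|_2}{\sqrt\alpha}\Big).\tag{3}$$

*Proof.* For $t<0$, keep $c$ and $y$ constant and put $e(t)=\max\{0,1+\alpha t\}e(0)$. Define
$$u(t)=\Psi(y(t)+e(t),c(t))-y(t).$$
The fixed point is $2\Lambda$-Lipschitz in $c$. Thus, pointwise,
$$\|u\|\le q\|e\|,\qquad \|\Delta_hu\|\le q\|\Delta_he\|+4\Lambda\|\Delta_hc\|,$$
and so $\|u\|_*\le q\|e\|_*+4\Lambda\sqrt H\|\Delta c\|_2$.

Write $e(t+1)=e(t)+\alpha U(t)(u(t)-e(t))+w(t)$. For $t\ge0$, we have $w(t)=\alpha U(t)d(t)-\Delta y(t+1)$. On the preceding $1/\alpha$ ticks, $\|w(t)\|\le3\alpha\|e(0)\|$, and before them $w=0$. Therefore
$$\|w\|_2\le3\sqrt\alpha\|e(0)\|+\alpha\|d\|_2+2\Lambda\|\Delta c\|_2.$$

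Now $e=\mathcal Au+z$, where $z(t+1)=(I-\alpha U(t))z(t)+w(t)$. This linear system contracts by $1-\alpha$ in every $B$ ticks. Young's inequality gives $\|z\|_2\le(B/\alpha)\|w\|_2$. Hence $\|\Delta z\|_2\le2B\|w\|_2$ and $\|z\|_*\le3B\sqrt H\|w\|_2$.

Since $3\ell q=\frac12$, Lemma 2 yields
$$\|e\|_*\le24\ell\Lambda\sqrt H\|\Delta c\|_2+6B\sqrt H\|w\|_2.$$
This is at most $60\Lambda B\sqrt{2B}$ times the bracket in (3). Finally, $\sqrt\alpha\|e\|_2\le\sqrt{2B}\|e\|_*$ and $\max_t\|e(t)\|\le V(e)\le\sqrt{10B}\|e\|_*$. The claim follows because $60(2+\sqrt{20})<400$. ∎

## V. Convergence under Perfect Information

We show that, in suitable coordinates, every level of (AC) has the form (2).

**Lemma 4.** Under Assumption 1 and either Assumption 2 or 3, the resolvent $(\mathrm{Id}+T/\nu)^{-1}$ is everywhere defined and $\Lambda$-Lipschitz for all $\nu>0$. Under Assumption 3 there is a unique NE, and the resolvent is $q$-Lipschitz when $\nu\le q/(2R)$.

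*Proof.* The monotone case is in Section II-A. Under Assumption 3, the operator $T+\nu\mathrm{Id}$ multiplies distances by at least
$$\max\{\nu-\mu,\ 1/R-\nu\}\ge\max\{\nu/\Lambda,\ (1/R-\mu)/2\}.$$
This gives both Lipschitz bounds.

The operator is onto for $\nu>\mu$. If it is onto for $\nu$ and $|\nu-\nu'|<(1/R-\mu)/2$, it is also onto for $\nu'$. Indeed, for every $v$ the map $x\mapsto(T+\nu\mathrm{Id})^{-1}(v+(\nu-\nu')x)$ is a contraction. Finitely many such steps reach any $\nu\ge0$. ∎

Let $r_k=\mathrm{col}(r_{i,k})$ and $r_0=x$. For $k\ge1$ define
$$\nu_k=\frac{(1-p)^{k-1}}\gamma,\qquad \mathcal J_k=(\mathrm{Id}+T/\nu_k)^{-1},\qquad c_k=\frac{\sum_{j\ge k}\beta_jr_j}{(1-p)^{k-1}}.$$
Each $c_k$ is a convex combination of anchors, with $c_k=pr_k+(1-p)c_{k+1}$ for $k<m$ and $c_m=r_m$.

Under Assumption 2, take $m=\infty$ and $r_k(0)=x(0)$ for all $k$. Under Assumption 3, allow arbitrary initial anchors and take
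$$m=1+\lceil p^{-1}\log(2\kappa/q^2)\rceil,\qquad \kappa=\max\{LR,2\},\tag{4}$$
so that $\nu_m\le q/(2R)$.

Put $y_k=\mathcal J_{k+1}(c_{k+1})$ for $0\le k<m$. For finite $m$, let $y_m=x^*$ be the NE. Then $y_k$ is the fixed point of $\Psi_k(\cdot,c_{k+1})$, where
$$\Psi_0(r,c)=\Pi_\Omega(c-\gamma F(r)),\qquad \Psi_k(r,c)=\mathcal J_k(pr+(1-p)c)\ \ (0<k<m),\qquad \Psi_m=\mathcal J_m.$$
For the middle levels this follows from $\nu_{k+1}=(1-p)\nu_k$. The last level has no parameter $c$. By Lemma 4, each map satisfies the hypotheses of Lemma 3.

For $k\ge1$ we have $\Psi_k(r_k,c_{k+1})=y_{k-1}$. Thus $r_k$ obeys (2) with $\alpha=\alpha_k$ and disturbances $d_0=0$ and $d_k=x-y_{k-1}$. With $e_k=r_k-y_k$,
$$\|y_{k-1}-y_k\|\le q\|e_k\|,\qquad \|x-y_k\|\le\sum_{j\le k}\|e_j\|,\qquad \|x-r_k\|\le2\sum_{j\le k}\|e_j\|.\tag{5}$$

**Lemma 5.** Let $K=5G$ and $W_\theta(t)=\sup_k\theta^{-k}\|e_k(t)\|$ for $\theta\in\{1,2\}$. Under Assumption 4, for all $t_0\ge0$,

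(i) $W_\theta(t)\le KW_\theta(t_0)$ for $t\ge t_0$;

(ii) $\alpha_k\sum_{t\ge t_0}\|e_k(t)\|^2\le K^2W_1(t_0)^2$ for every $k$.

*Proof.* On a finite interval starting at $t_0$, set
$$E=\sup_k\theta^{-k}\Big(\sqrt{\alpha_k}\|e_k\|_2+\max_t\|e_k(t)\|\Big).$$
This is finite also for $m=\infty$, because the anchors are uniformly bounded on the interval and the nonexpansive resolvents fix a NE.

Summing geometric series in (5) gives
$$\sqrt{\alpha_k}\|d_k\|_2\le\frac{2\theta^kE}{\sqrt S},\qquad \|\Delta r_j\|_2\le\alpha_j\|x-r_j\|_2\le4\theta^jE\sqrt{\alpha_j}\quad(j\ge1).$$
Since $c_{k+1}$ is a convex combination of the $r_j$ with $j>k$, it follows that $\|\Delta c_{k+1}\|_2/\sqrt{\alpha_k}\le8\theta^kE/\sqrt S$. Applying Lemma 3 at every level,
$$E\le G\big(W_\theta(t_0)+10E/\sqrt S\big)\le GW_\theta(t_0)+E/2.\tag{6}$$
So $E\le2GW_\theta(t_0)$, whatever the length of the interval. ∎

**Theorem 1.** Let Assumptions 1, 3 and 4 hold, and choose $m$ by (4). From any initial state, (AC) satisfies
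$$\max_{0\le k\le m}\|r_k(t)-x^*\|\le14G(1+\Lambda)(1+qm)\,e^{-t/\tau}\max_{0\le k\le m}\|r_k(0)-x^*\|,$$
where $\tau=S^{m+2}/\alpha_0$. For $\alpha_0=1$,
$$\tau\le(\kappa\ell)^{C\Lambda\ell\log(\Lambda B)}.$$
In particular, $\tau\le(\kappa\ell)^{C\log^2B}$ when $\mu=0$.

*Proof.* By Lemma 5(ii), $\sum_{t\ge t_0}W_1(t)^2\le2K^2W_1(t_0)^2/\alpha_m$. Since $\tau\ge2e^2K^4/\alpha_m$, some $t\in[t_0,t_0+\tau)$ has $W_1(t)\le W_1(t_0)/(eK)$. Lemma 5(i) then gives $W_1(t_0+\tau)\le W_1(t_0)/e$. Consequently $W_1(t)\le eKe^{-t/\tau}W_1(0)$.

By (5), $\|r_k-x^*\|\le(1+qm)W_1$. Since every resolvent fixes $x^*$, we also have $W_1\le(1+\Lambda)\max_k\|r_k-x^*\|$. The bounds on $\tau$ follow from (4). ∎

**Theorem 2.** Let Assumptions 1, 2 and 4 hold. Take $m=\infty$ and $r_k(0)=x(0)$, and let $D$ be the distance from $x(0)$ to the NE set. Then $x(t)$ is bounded, its distance to the NE set tends to zero, and for all $t\ge1/\alpha_0$,
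$$\mathrm{res}(x(t))\le CB^4LD\,(\alpha_0t)^{-a},\qquad a=\frac q{2\log S}\ge\frac c{\log^2B}.$$

*Proof.* Initially $W_1(0)\le2D$. With $D_1=2KD$, Lemma 5 gives
$$\|e_k(t)\|\le D_1,\qquad \alpha_k\|e_k\|_2^2\le D_1^2.$$
Fix $t$, and let $j$ be the largest integer with $\alpha_jt\ge1$. The average of $\sum_{k\le j}4^{-k}\|e_k(t_0)\|^2$ over $0\le t_0<t$ is at most $2\cdot4^{-j}D_1^2$. So some such $t_0$ has $W_2(t_0)\le2^{1-j}D_1$. By Lemma 5(i),
$$\|e_k(t)\|\le2KD_1\,2^{k-j}\quad\text{for all }k.\tag{7}$$

Take $k=\lfloor j/2\rfloor$. By (5) and (7), $\|x-y_k\|\le4KD_12^{-j/2}$ at time $t$. For $i>k$, (5) gives $\|r_i-y_k\|\le D_1(1+q(i-k))$. Averaging with the weights $q(1-q)^{i-k-1}$ gives $\|c_{k+1}-y_k\|\le2D_1$. Since $\nu_{k+1}(c_{k+1}-y_k)\in Ty_k$,
$$\mathrm{res}(x(t))\le12LKD_12^{-j/2}+\frac{2LD_1}q(1-q)^k\le CB^4LD\,e^{-qj/2}.$$
The rate follows from $j+1>\log(\alpha_0t)/\log S$.

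For boundedness, (5) and (7) give $\|x(t)-r_{j+1}(t)\|\le16KD_1$. Also,
$$\|r_{j+1}(t)-x(0)\|\le\alpha_{j+1}\sqrt t\,\|x-r_{j+1}\|_2\le4D_1\sqrt{\alpha_{j+1}t}\le4D_1.$$
Thus $x(t)$ is bounded, and every limit point has zero residual. ∎

**Remark 1.** Finitely many anchors suffice for a prescribed residual $\epsilon\le LD$. Let each agent add $\frac{\epsilon}{4D}(x_i-x_i(0))$ to its gradient. The modified game is strongly monotone, and its NE has residual at most $\epsilon/2$ in the original game. Theorem 1 applies with $O(\ell\log(\ell LD/\epsilon))$ anchors.

## VI. Partial Information

Now agent $i$ evaluates $g_i=\nabla_{x_i}J_i(\mathbf x^i(t))$ at an estimate $\mathbf x^i(t)\in\Omega$ of the action prof\/ile.

**Assumption 5.** There are $\Gamma\ge1$ and $\varepsilon(0)\ge0$ such that $\sum_i\|\mathbf x^i(t)-x(t)\|^2\le\varepsilon(t)^2$, where
$$\varepsilon(t+1)=(1-1/\Gamma)\varepsilon(t)+\Gamma\|x(t+1)-x(t)\|.$$

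**Example 2 (delays).** Suppose each $\mathbf x^i_j(t)$ is a value of $x_j$ at most $B$ ticks old, with $x(t)=x(0)$ for $t<0$. Minkowski's inequality gives $\|\mathbf x^i(t)-x(t)\|\le\sum_{s=t-B+1}^t\|\Delta x(s)\|$. Assumption 5 holds with $\Gamma=2\max\{B,\sqrt N\}$ and $\varepsilon(0)=0$.

**Example 3 (consensus).** Let $N\ge2$ agents communicate over a connected undirected graph, with $\mathbf x^j_j=x_j$. An active agent $i$ replaces each $\mathbf x^i_j$, $j\ne i$, by the average of its neighbours' values.

Fix $j$, and let $v_i\in[1,N^3]$ be the expected time for simple random walk from $i\ne j$ to hit $j$ [24]. With $v_j=0$, the average of $v$ over the neighbours of $i$ is $v_i-1$. So, for constant $x_j$, the error $\max_{i\ne j}\|\mathbf x^i_j-x_j\|/v_i$ never increases, and it contracts by $1-N^{-3}$ every $B$ ticks. Superposing the changes of $x_j$ gives Assumption 5 with $\Gamma=2BN^4$ and $\varepsilon(0)=\Gamma(\sum_i\|\mathbf x^i(0)-x(0)\|^2)^{1/2}$.

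**Theorem 3.** Under Assumption 5, take $\alpha_0=1/\lceil S\Gamma^2\rceil$. Then Theorems 1 and 2 remain valid, with $\varepsilon(0)$ added to the initial distance in each bound.

*Proof.* The only change in (2) is that $\|d_0\|\le\gamma L\varepsilon\le\varepsilon$. Moreover, $\|\Delta x(t+1)\|\le\alpha_0(2\|e_0(t)\|+\varepsilon(t))$. On a finite interval starting at $t_0$, Assumption 5 therefore gives
$$\|\varepsilon\|_2\le\sqrt\Gamma\,\varepsilon(t_0)+\frac{2\|e_0\|_2+\|\varepsilon\|_2}S,\qquad \max\varepsilon\le\varepsilon(t_0)+\frac{2\max\|e_0\|+\max\varepsilon}S.$$
With $E$ as in Lemma 5, it follows that
$$\sqrt{\alpha_0}\|\varepsilon\|_2\le\varepsilon(t_0)+4E/S,\qquad \max\varepsilon\le2\varepsilon(t_0)+4E/S.$$

Replace $\|e_0\|$ by $\max\{\|e_0\|,\varepsilon\}$ in the definition of $W_\theta$. Then (6) holds with $2W_\theta(t_0)$ in place of $W_\theta(t_0)$, so $E\le4GW_\theta(t_0)$. Both quantities in the last display are then at most $3W_\theta(t_0)$. Hence Lemma 5 holds with this replacement in both of its parts, and with the same $K=5G$. The proofs of Theorems 1 and 2 now apply unchanged. ∎

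## VII. The Price of Asynchrony

We show that the exponent $\log^2B$ is not an artifact of the algorithm. Let $\mathcal G(L,R)$ be the class of games satisfying Assumption 1 that have any number of agents, scalar unconstrained actions, a $(1/R)$-strongly monotone pseudo-gradient, and their NE at the origin. There are no delays in this section.

**Definition 1.** A *smooth stationary rule* is a pair of $C^1$ maps $f:\mathbb R^d\times\mathbb R\to\mathbb R^d$ and $o:\mathbb R^d\to\mathbb R$ that vanish at the origin, such that $f(z,g)=z$ only if $g=0$. Every agent plays $x_i=o(z_i)$ and, when active, sets $z_i^+=f(z_i,g_i)$.

The rule has *time constant* $\tau$ if there are $K_0,\delta_0>0$ such that
$$\|z(t)\|\le K_0e^{-t/\tau}\|z(0)\|\tag{8}$$
for all games in $\mathcal G(L,R)$, all schedules satisfying Assumption 4, and all $\|z(0)\|\le\delta_0$.

The condition on $f$ says that an agent cannot rest while its gradient is nonzero. The rule, its order $d$, and $K_0,\delta_0$ may depend arbitrarily on $B,L,R$, but not on $N$. Gradient play, optimistic gradient play, heavy ball, Heavy Anchor and (AC) with finite $m$ are all smooth stationary rules.

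**Theorem 4.** There are absolute constants $c,B_0>0$ such that, for $B\ge B_0$ and $\kappa=LR\ge16$, every smooth stationary rule with time constant $\tau$ has
$$\tau\ge\kappa^{c\log^2B}.$$
If also $\kappa\ge\log B$, Theorem 1 attains this bound up to the constant in the exponent.

The proof shows that the rule's step response can grow by a factor of only $1+O(1/\log B)$ each time the time scale is multiplied by $B^{1/4}$. In total it must grow by $\kappa$.

We may assume $\tau\ge1$. Rescale the costs so that $L=1+1/R$, which gives $\kappa=R+1$. Feed one agent the gradient $g=x/R-\phi$, where $\phi$ is an external input. Its linearization is
$$z^+=Az+A_1\phi,\qquad x=A_2z.\tag{9}$$
Put $h_0=1$ and $h_j=A_2A^{j-1}A_1$ for $j\ge1$.

**Lemma 6.** The function $\hat h(\zeta)=\sum_{j\ge0}h_j\zeta^{-j}$ has positive real part on $|\zeta|>e^{-1/\tau}$. Moreover, $|h_j|\le2e^{-j/\tau}$ and $\sum_jh_j=\kappa$.

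*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $|\lambda-\frac12|\le\frac12$, the map $F(x)=(1/R+\lambda)x$ defines a two-agent game in $\mathcal G(L,R)$. Linearizing (8) for the synchronous schedule shows that $A-\lambda A_1A_2$ has spectral radius at most $e^{-1/\tau}$.

The case $\lambda=0$ shows that $\hat h$ is analytic on $|\zeta|>e^{-1/\tau}$. The other cases give $1+\lambda(\hat h(\zeta)-1)\ne0$ there. Since $1/\lambda$ covers the half-plane with real part at least $1$, we obtain $\mathrm{Re}\,\hat h>0$. Rescaling $\zeta$ in Section II-C gives the coefficient bound.

For small constant $\phi$, the implicit function theorem gives a rest point of the driven agent. At this point $g=0$, so $x=R\phi$. Differentiating gives $\hat h(1)=1+R$. ∎

Let $\sigma(j)=\sum_{i\le j}h_i$ be the step response, interpolated linearly between integers. Put
$$b=B^{1/4},\qquad \eta=\log b.$$
Fix a smooth probability density $\psi$ supported on $[0,1]$ and positive on $(0,1)$. Let $\xi$ have density $\psi_\eta=\eta^{-1}\psi(\cdot/\eta)$, and let $\theta=e^\xi/B$ be a random clock speed. Define
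$$\bar\sigma(u)=\mathbb E\,\sigma(\theta u),\qquad Y(u)=1+\max_{[0,u]}\bar\sigma.$$
Averaging over speeds makes the response of an arbitrary rule vary slowly.

**Lemma 7.** Let $\rho>0$ and $M=Y(\rho b^2)$. For large $B$,
$$|\bar\sigma(u)|\le CM\quad(0\le u\le2\rho b),\qquad |\bar\sigma'(u)|\le\frac{CM}{\eta\min\{u,\rho\}}\quad(u>0).$$

*Proof.* See the Appendix.

If the response grows too fast, a short burst of updates reverses the sign of every passivity inequality at once.

**Lemma 8.** There is an absolute constant $C_1$ with the following property for large $B$. Suppose that $\rho\ge b^2$ and
$$Y(\rho b)>Y(\rho)+C_1Y(\rho b^2)/\eta.\tag{10}$$
Then there are an input $\phi$ supported in $[-\rho,\rho]$ and a random one-agent schedule on $\mathbb Z$, satisfying Assumption 4, for which
$$\sum_t\phi(t)X(t)<0,\qquad \sum_t\Delta_hX(t)\,\Delta_h\phi(t)<0\quad\text{for all integers }h\ge1.\tag{11}$$
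Here $X=\phi+\mathbb Ex$, and $x$ is the response of (9) from rest.

*Proof.* See the Appendix.

*Proof of Theorem 4.*

**Step 1: (10) is impossible.** Suppose that it holds, and fix a horizon $t_1$. On the window $|t|\le t_1+3\rho+1$, the random schedule has finitely many patterns $i$, with probabilities $\pi_i$. Create one agent for each pattern and each integer shift $t_0\in[-\rho,t_1+\rho]$. Give it the shifted schedule and the input $\sqrt{\pi_i}\,\phi(t-t_0)$, starting from rest. Let $\Phi(t)$ be the stacked input and $x(t)$ the stacked response of (9).

For $t\ne t'$ in $[0,t_1]$, summing over agents reproduces the sums in (11), since the omitted shifts have zero input at both times. Thus
$$\langle\Phi(t),x(t)+\Phi(t)\rangle<0,$$
$$\langle\Phi(t)-\Phi(t'),\ x(t)-x(t')+\Phi(t)-\Phi(t')\rangle<0.$$
These are finitely many strict inequalities. For small $\epsilon>0$ they persist when $\Phi$ is replaced by $\epsilon\Phi$, and $x$ by the response $x_\epsilon$ of the nonlinear rule to $\epsilon\Phi$. They then say that the assignment
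$$F_0(0)=0,\qquad F_0(x_\epsilon(t))=-\epsilon\Phi(t)\quad(0\le t\le t_1)$$
is well defined and 1-cocoercive.

Extend $F_0$ as in Section II-A and put $F=\mathrm{Id}/R+F_0$. This is the pseudo-gradient of the costs $J_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,ds$, which form a game in $\mathcal G(L,R)$. By construction, $x_\epsilon$ is an execution of the rule in this game on $[0,t_1]$.

At time $0$, only agents with shifts $|t_0|\le\rho$ have left rest. So $\|z(0)\|=\epsilon Z_0+o(\epsilon)$, with $Z_0$ independent of $t_1$. Cocoercivity gives
$$\|x_\epsilon(t_1)\|\ge\epsilon\|\Phi(t_1)\|=\epsilon\|\phi\|_2>0.$$
Dividing (8) by $\epsilon$ and letting $\epsilon\to0$ yields $\|\phi\|_2\le\|A_2\|K_0Z_0e^{-t_1/\tau}$. This is false for large $t_1$.

**Step 2: slow growth.** By Step 1, the numbers $Y_j=Y(b^j)$ satisfy
$$Y_{j+1}\le Y_j+C_1Y_{j+2}/\eta\qquad(j\ge2).$$
They are bounded by Lemma 6. Also $Y_2\le4$, because $\theta b^2\le1$.

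Let $\delta=4C_1/\eta$, which is at most $1/5$ for large $B$. If $e^{-\delta j}Y_j$ attained its maximum over $j\ge2$ at some $j\ge3$, the recursion would give $1\le e^{-\delta}+\delta e^\delta/4$. This is false, so $Y_j\le4e^{\delta(j-2)}$.

**Step 3: total growth.** Lemma 6 gives $|\sigma(j)-\kappa|\le2\tau e^{-j/\tau}$. Hence $\sigma(v)\ge\kappa-1$ for $v\ge3\tau^2$. Since $\theta\ge1/B$,
$$\kappa\le Y(3B\tau^2)\le4\exp\Big(3\delta+\frac\delta\eta\log(3\tau^2)\Big)\le8\,(3\tau^2)^{4C_1/\eta^2}.$$
For $\kappa\ge16$ we have $\kappa/8\ge\kappa^{1/4}$. Since $\eta=\frac14\log B$, the theorem follows. ∎

## VIII. Conclusion

Monotone Lipschitz games with an equilibrium can be solved at a polynomial rate under any schedule with a known bound $B$, using only each agent's own gradient. Exponential convergence holds throughout the hypomonotone range of [1]. For smooth stationary rules with guarantees independent of $N$, the absence of a common clock raises the exponent of the condition number to order $\log^2B$.

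Our constants are not optimized and are too large for direct use. In the merely monotone case we prove convergence to the NE set, not to a single point. It remains open whether nonsmooth or time-varying rules can achieve an exponent independent of $B$.

## Appendix

### Proof of Lemma 1

(i) Within one residue class of $t$ modulo $h$, the intervals $[t-h,t]$ have disjoint interiors. Each of the $h$ classes contributes at most $V(v)^2$.

(ii) Choose $s_0$ uniformly from $\{0,\dots,H-1\}$. Let $v_h(t)$ be the value of $v$ at the last point of $s_0+h\mathbb Z$ not exceeding $t$. Then
$$v=(v-v_{1/\alpha})+\sum_{h\in\mathcal H}(v_h-v_{2h})+v_H.$$
For a step function, $V^2$ is at most four times the sum of its squared values, taking one value per cell. Therefore
$$\mathbb EV(v_h-v_{2h})^2\le4\|\Delta_hv\|_2^2/h,\qquad \mathbb EV(v_H)^2\le4\|v\|_2^2/H.$$

For a cell $I$ of the finest grid, let $m_I=\sum_{t\in I}\|\Delta v(t)\|$. On $I$, both the size and the total variation of $v-v_{1/\alpha}$ are at most $m_I$. Squared increments within cells contribute at most $\sum m_I^2$, and those between cells at most $4\sum m_I^2$. By Cauchy–Schwarz, $V(v-v_{1/\alpha})^2\le5\|\Delta v\|_2^2/\alpha$.

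Apply the triangle and Cauchy–Schwarz inequalities to the $\ell$ summands and take expectations. ∎

### Proof of Lemma 7

Let $a(v)=v^{-1}\int_0^v(1+\sigma)$. We first show that, for $v>0$ and integers $j\ge1$,
$$a(v)\ge\tfrac12,\qquad a(jv)\le Cj\,a(v).\tag{12}$$
Since $\sigma(0)=1$ and $\sigma$ is 2-Lipschitz, $|a(v)-2|\le v$ for all $v$. This proves (12) for $v\le1$.

For $v\ge1$, use Herglotz's representation to write
$$Z(j):=\sum_{i<j}\sigma(i)=\int\Big|\sum_{i=0}^{j-1}e^{\sqrt{-1}\,i\omega}\Big|^2d\nu(\omega).$$
Thus $\sqrt Z$ is subadditive and 1-Lipschitz. Let $I(v)=\frac12+\int_0^v\sigma$. For $v=i+s$ with $i$ an integer and $0\le s<1$, direct integration gives
$$I(v)=\tfrac{(1-s)^2}2Z(i)+(\tfrac12+s-s^2)Z(i+1)+\tfrac{s^2}2Z(i+2).$$
This is a convex combination, so $I\ge0$ and $|\sqrt{I(v)}-\sqrt{Z(i)}|\le2$. Subadditivity then gives $\sqrt{I(jv)}\le j(\sqrt{I(v)}+5)$. Now (12) follows from $a(v)=1+(I(v)-\frac12)/v$.

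Define $\bar a(u)=\eta^{-1}\int_0^\eta a(e^\xi u/B)\,d\xi$. We have
$$\mathbb E\,a(\theta u)=u^{-1}\int_0^u(1+\bar\sigma)\le Y(u).$$
Apply this at $ub^{-1/3}$, $u$ and $ub^{1/3}$. Since $a>0$ and $\psi$ is bounded below on $[\frac13,\frac23]$, we get $\bar a(u)\le CY(ub)$. Together with (12), this gives
$$\bar a(u)\le CM\max\{1,u/(\rho b)\}.$$

Finally, $1+\sigma(v)=a(v)+va'(v)$. Integration by parts yields
$$1+\bar\sigma(u)=\int a(e^\xi u/B)(\psi_\eta-\psi_\eta')\,d\xi,\qquad u\bar\sigma'(u)=\int a(e^\xi u/B)(\psi_\eta''-\psi_\eta')\,d\xi.$$
These are $O(\bar a(u))$ and $O(\bar a(u)/\eta)$, respectively. ∎

### Proof of Lemma 8

Put $M=Y(\rho b^2)$, $n=\rho/b\ge b$ and $\langle t\rangle=n+|t|$. The implied constants below do not depend on $C_1$. By (10), there is $u_*\in(\rho,\rho b]$ with
$$\bar\sigma(u_*)-\max_{[0,\rho]}\bar\sigma>C_1M/\eta.\tag{13}$$

**The schedule.** Let $\chi$ be continuous and piecewise linear, with slope $u_*\eta/n$ on the burst interval $[0,n/\eta]$ and slope $1$ elsewhere. Its slopes lie in $[1,b^3]$, so those of $\theta\chi$ lie in $[1/B,1]$. Let $\omega$ be uniform on $[0,1)$ and independent of $\theta$. Make the agent active at $t$ exactly when
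$$\lfloor\theta\chi(t+1)+\omega\rfloor>\lfloor\theta\chi(t)+\omega\rfloor.$$
Assumption 4 holds.

By summation by parts, $\phi(t)+x(t)=\sum_{s\le t}\sigma(j_{s,t})\Delta\phi(s)$, where $j_{s,t}$ counts the active ticks in $[s,t)$. Given $\theta$, this count is an unbiased rounding of $\theta(\chi(t)-\chi(s))$ to an adjacent integer. Hence, for a smooth input supported in $[-\rho,\rho]$ and integer $t$,
$$X(t)=\int_{-\infty}^t\bar\sigma\big(\chi(t)-\chi(\lceil s\rceil)\big)\phi'(s)\,ds.\tag{14}$$

**The input.** Fix a smooth even cutoff $0\le\psi_0\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put
$$\phi(t)=\psi_0(t/\rho)\Big(\log\frac\rho{\sqrt{n^2+t^2}}-\arctan\frac tn-a_0\Big),$$
where $a_0=O(1)$ is chosen so that $\sum_{t\in\mathbb Z}\phi(t)=0$. Direct calculation gives
$$\begin{aligned}\phi(t)&=\log(\rho/\langle t\rangle)+O(1)&&(|t|\le9\rho),\\ \phi'(t)&=-\mathrm{sign}(t)/\langle t\rangle+O(n/\langle t\rangle^2+1/\rho)&&(|t|\le\rho),\\ \phi''(t)&=O(\langle t\rangle^{-2}).\end{aligned}\tag{15}$$
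In particular, $\int|\phi'|=O(\eta)$ and $\phi(0)=\eta+O(1)$.

**The response.** Define
$$P_-(u)=\int_u^\rho\bar\sigma(v)\frac{dv}v,\qquad P_+(u)=\eta\bar\sigma(u_*)-\bar\sigma(u)\log\frac un.$$
We estimate (14) for $|t|\le4\rho$ using Lemma 7.

Suppose $t\le0$. The range $s\ge t-2\langle t\rangle$ contributes $O(M)$. In the remaining range, $t-\lceil s\rceil$ is comparable to $\langle s\rangle$, so the kernel is $\bar\sigma(\langle s\rangle)+O(M/\eta)$. By (15), $X(t)=P_-(\langle t\rangle)+O(M)$.

Suppose $t>n/\eta$. For $-\rho\le s\le0$, the argument of the kernel lies in $[u_*,u_*+5\rho]$. This range contributes $\eta\bar\sigma(u_*)+O(M)$. The points $s\in(0,t]$ with $s\le2n$ or $s\ge t/2$ contribute $O(M)$. For the remaining points, the kernel is $\bar\sigma(\langle t\rangle)+O(M/\eta)$. Thus $X(t)=P_+(\langle t\rangle)+O(M)$.

On the at most $2n/\eta$ ticks of the burst, both $X$ and $P_\pm$ are $O(M\eta)$.

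Lemma 7 also gives $|uP_\pm'(u)|\le CM$ on $[n,5\rho]$. For $u\in[n,\rho]$ we have $\log(u/n)+\log(\rho/u)=\eta$, so (13) gives
$$P_+(u)-P_-(u)\ge C_1M.$$
Consequently, for $u\in[n,\rho]$ and any sequence $w$ with zero sum and support in $[-4\rho,4\rho]$,
$$\sum_tw(t)X(t)=\frac{P_+(u)-P_-(u)}2\sum_t\mathrm{sign}(t)w(t)+O\big(M\,\mathcal E_u(w)\big),\tag{16}$$
where
$$\mathcal E_u(w)=\sum_t|w(t)|\Big(1+\Big|\log\frac{\langle t\rangle}u\Big|\Big)+n\max_t|w(t)|.$$

**The first inequality.** Take $w=\phi$ and $u=\rho$. By (15), $\mathcal E_\rho(\phi)=O(\rho)$. Also,
$$\sum_t\mathrm{sign}(t)\phi(t)=-2\sum_{t\ge1}\psi_0(t/\rho)\arctan(t/n)\le-c\rho.$$
Therefore
$$\sum_t\phi(t)X(t)\le-(cC_1-C)M\rho.\tag{17}$$

**Lags $1\le h\le3\rho$.** The second sum in (11) equals $\sum_tw(t)X(t)$ for
$$w(t)=2\phi(t)-\phi(t+h)-\phi(t-h).$$
Take $u=\min\{\max\{h,n\},\rho\}$. Telescoping gives
$$\sum_t\mathrm{sign}(t)w(t)\le-2\sum_{t=1}^h\psi_0(t/\rho)\arctan(t/n)\le-c\,h^2/u.$$

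We claim that $\mathcal E_u(w)=O(h^2/u)$. If $h\le n$, this follows from $|w(t)|\le Ch^2/\langle t\rangle^2$.

If $h>n$, then $u$ is comparable to $h$. The same pointwise bound holds for $|t|\ge2h$ and contributes $O(h)$. For $|t|<2h$, the first line of (15) gives
$$|w(t)|\le C\sum_{s\in\{t,\,t\pm h\}}\big(1+|\log(\langle s\rangle/h)|\big).$$
This range also contributes $O(h)$, by Cauchy–Schwarz and the bound $\sum_{|s|\le3h}(1+|\log(\langle s\rangle/h)|)^2=O(h)$. Finally, $n\max|w|\le Cn(1+\log(h/n))=O(h)$.

By (16), the second sum in (11) is at most $-(cC_1-C)Mh^2/u$.

**Lags $h>3\rho$.** Since $X$ vanishes for $t\le-\rho$, the sum equals
$$2\sum_t\phi(t)X(t)-\sum_t\phi(t)X(t+h).$$
For times in $[h-\rho,h+\rho]$, all relevant arguments of the kernel in (14) are at least $\rho/2$, and $\chi$ has slope $1$. By Lemma 7, $X$ varies on this interval by at most
$$O(\rho)\cdot O\big(M/(\eta\rho)\big)\cdot\int|\phi'|=O(M).$$
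Since $\sum\phi=0$ and $\sum|\phi|=O(\rho)$, we get $\sum_t\phi(t)X(t+h)=O(M\rho)$. By (17), the whole expression is at most $-(cC_1-C)M\rho$.

A sufficiently large absolute constant $C_1$ makes all these quantities negative, which proves (11). ∎
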